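# On a Theorem of Sprinkhuizen-Kuyper and Boers: widths at which Blum's "local minima" are saddle points

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sprinkhuizen-Kuyper and Boers [12] proved that the points which Blum [2] took for local minima of the symmetric XOR network are saddle points. We study the corresponding points, with zero input weights and output equal to the mean target, in layered sigmoid networks of any depth with the quadratic error on all n-bit patterns. Suppose that the lowest non-constant Fourier term of the target has degree $d\ge2$, and let $h$ and $h_2$ be the widths of the first two layers after the inputs. We prove that all these points are saddle points if $h\ge1+\min\{h_2\binom d2,\,2^{d-3}\}$. For $d\ge5$ this bound is optimal up to a factor polynomial in $d$. Thus the width needed is polynomial in $d$ with one hidden layer, and exponential when there is a sufficiently wide second hidden layer. Almost all of the points are non-strict local minima if and only if $2h<d$. Finally, in the symmetric five-weight network for n-bit parity, $n\ge2$, Blum's line consists of saddle points if and only if $n\le5$.*

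## Introduction

Training a neural network is a descent on its error surface, and this descent stalls at stationary points. The simplest such points are those where the network ignores its inputs and returns the mean of the desired outputs. We ask when a small change of the weights can improve on this answer.

Blum [2] claimed that a line of such points consists of local minima, for the XOR network with two hidden units and symmetric weights. Sprinkhuizen-Kuyper and Boers [12] showed that they are saddle points. Later the same authors [13] and Hamey [9] removed the symmetry and excluded finite suboptimal local minima from the whole 2-2-1 XOR network.

For larger networks, the closest work concerns the flat sets of stationary points obtained by duplicating a hidden unit. They were studied by Fukumizu and Amari [6], by Petzka and Sminchisescu [10], and recently by Ding, Li and Sun [4]. The classification rests on a matrix of second derivatives attached to the duplicated unit. At our points this matrix is zero whenever the target has no Fourier terms of degree one or two. In that situation [4] gives a condition for some point of the flat set to be a saddle point, but does not determine the type of the others. Ding, Li and Sun [3] also construct local minima at every width, for generic inputs and specially chosen targets; binary patterns do not satisfy their assumption. The link between high Fourier degree and flat saddles is studied in [1] and, for tree tensor networks, in [7].

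Here we extend the saddle point theorem to any number of inputs, any depth, and every non-constant target with no Fourier term of degree one. The extension needs a condition on the width, and we determine that width up to a polynomial factor. Depth makes a large difference. For 20-bit parity with one hidden layer, 191 hidden units make all the points saddle points. With a sufficiently wide second hidden layer, 7282 units in the first layer are not enough. We also settle the symmetric network for every number of inputs; the case of two inputs is the theorem of [12].

## What changes with more than two inputs?

A small change of the weights has two effects. The output moves away from the mean, which costs the square of the displacement. The output also becomes correlated with the target, which gives a gain. For XOR, input weights of size $\varepsilon$ give a cost and a gain that are both of order $\varepsilon^2$. For $d$-bit parity the gain is only of order $\varepsilon^d$, so the error can decrease only if the hidden units cancel each other's terms of low order. The proofs below estimate how many units this cancellation takes.

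## The network and the results

We code the patterns as $x\in\{-1,1\}^n$. Passing from the 0/1 coding to this one is an invertible linear change of the weights, which fixes every point with zero input weights. Write $\mathbb E$ for the average over the patterns, and put

$$[m]=\{1,\dots,m\},\qquad x^S=\prod_{i\in S}x_i,\qquad \hat f(S)=\mathbb E\,x^Sf(x),\qquad \|f\|^2=\mathbb E f^2=\sum_S\hat f(S)^2 .$$

The target is a non-constant function $t:\{-1,1\}^n\to[0,1]$ with mean $\bar t$. Its *order* $d$ is the smallest size of a nonempty $S$ with $\hat t(S)\ne0$. **We assume throughout that $d\ge2$.** XOR has order 2, and $n$-bit parity has order $n$.

The network has one or more hidden layers and one output unit. Consecutive layers are fully connected, and there are no other connections. Each unit has a bias and the transfer function $\sigma(y)=1/(1+e^{-y})$. The first hidden layer has $h$ units and the next layer has $h_2$ units. In particular $h_2=1$ if there is only one hidden layer.

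Let $W$ be the matrix of input weights, with columns $w_1,\dots,w_n\in\mathbb R^h$. Let $c$ be the output bias, and let $q$ collect all other weights and biases. The output and the error are

$$z=\sigma(A),\qquad A(x)=c+N_q(Wx),\qquad E=\tfrac12\|z-t\|^2,$$

where $N_q(a)$ is analytic in $q$ and $a\in\mathbb R^h$. We usually omit the subscript $q$.

Put $A_0=\sigma^{-1}(\bar t)$. A *Blum point* is a point with $W=0$ and $c=A_0-N_q(0)$. There is one for each $q$, and the terms "open" and "almost every" refer to $q$. All Blum points have error $E_0=\frac12\|t-\bar t\|^2$. Local minima are not required to be strict. A *saddle point* is a stationary point with both larger and smaller errors in every neighbourhood.

**Theorem 1.** *If $h\ge1+\min\{h_2\binom d2,\,2^{d-3}\}$, then every Blum point is a saddle point.*

**Theorem 2.** *Let $d\ge5$. A nonempty open set of Blum points consists of local minima in each of the following cases:*

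*(a) $h\le d-2$;*

*(b) $(d-2)(h-1)<\min\{h_2,\,2^{d-3}-1\}$.*

**Theorem 3.** *If $2h<d$, then almost every Blum point is a local minimum. If $2h\ge d$, then a nonempty open set of Blum points consists of saddle points.*

The *symmetric network* has $n$ hidden units and five independent weights:

$$A(x)=c+v\sum_{j=1}^n\sigma\Big(\theta+\alpha x_j+\beta\sum_{i\ne j}x_i\Big).$$

*Blum's line* is given by $\theta=\alpha=\beta=0$ and $c+nv/2=A_0$. For $n=2$ these are the network and the line of [2, 12].

**Theorem 4.** *Let $n\ge2$, and let the target be $n$-bit parity with two distinct values in $[0,1]$. Regard $E$ as a function of the five weights of the symmetric network. A point of Blum's line is a saddle point if $n\le5$ or $v=0$, and a local minimum otherwise.*

We first collect the formulas used in all four proofs. Expanding the square gives

$$E-E_0=\tfrac12\|z-\bar t\|^2-\sum_{|S|\ge d}\hat t(S)\hat z(S).\tag{1}$$

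Number the inputs so that $\kappa=\sigma'(A_0)\hat t([d])\neq0$. If $A$ depends only on the first $d$ inputs, Taylor's theorem gives

$$E-E_0=-\kappa\hat A([d])+O(\|A-A_0\|^2).\tag{2}$$

Replacing $w_d$ by $-w_d$ changes the sign of $\hat A([d])$ and preserves $\|A-A_0\|$. So there is a constant $K$, depending only on $t$, such that for these $A$

$$|\hat A([d])|>K\|A-A_0\|^2\quad\Longrightarrow\quad E<E_0\text{ for one of the two signs of }w_d.\tag{3}$$

For an analytic function $F$ on $\mathbb R^h$, let $F[y_1,\dots,y_k]$ be its $k$-th derivative at the origin in the directions $y_1,\dots,y_k$. Given vectors $u_i$, let $u_S$ be the list of those with $i\in S$. Applying $g(1)-g(-1)=\int_{-1}^1g'$ to each variable in $S$, we get

$$\mathbb E\,x^SF\Big(\sum_i\lambda_ix_iu_i\Big)=\lambda^S\;\mathbb E_\xi\, D^{|S|}F\Big(\sum_i\lambda_i\xi_iu_i\Big)[u_S].\tag{4}$$

Here $\lambda^S=\prod_{i\in S}\lambda_i$, and the $\xi_i$ are independent, uniform on $[-1,1]$ for $i\in S$ and uniform on $\{-1,1\}$ otherwise. The factor after $\lambda^S$ is smooth in all parameters and equals $F[u_S]$ at $\lambda=0$.

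If $I(0)=0$, the chain rule reads

$$(\phi\circ I)[u_S]=\sum_\pi\phi^{(|\pi|)}(0)\prod_{B\in\pi}I[u_B],\tag{5}$$

where $\pi$ runs over the partitions of the nonempty set $S$.

Fix a number $b$ such that $\sigma_k:=\sigma^{(k)}(b)>0$ for $1\le k\le d$. Any sufficiently negative $b$ will do, since $\sigma^{(k)}(b)\sim e^b$ as $b\to-\infty$. For each $v\in\mathbb R^h$ there is a Blum point, which we call *simple*, with

$$N=\phi\circ I+\text{const},\qquad I(a)=\sum_jv_j\big(\sigma(b+a_j)-\sigma(b)\big),$$

where $\phi$ does not depend on $v$ and $\phi'(0)>0$. With one hidden layer, $\phi$ is the identity. Otherwise we make $I$ the net input of one unit of the second layer, and join that unit to the output by a single path with weights 1. At a simple point,

$$I[y_1,\dots,y_k]=\sigma_k\sum_jv_j\,y_{1j}\cdots y_{kj}.\tag{6}$$

Let $\mathcal J(q)$ be the list of partial derivatives of $N_q$ at the origin, of orders 1 to $d$. A nonzero real analytic function vanishes only on a null set. So a polynomial in $\mathcal J(q)$ that is nonzero for one $q$ is nonzero for almost every $q$.

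**Lemma 1.** *Every Blum point is either a saddle point or a local minimum that is not global. The local minima form an open set of Blum points.*

*Proof.* By (4), $\hat z(S)=O(|W|^{|S|})$. Since $d\ge2$, (1) shows that Blum points are stationary. Changing $c$ increases the error, so a Blum point that is not a local minimum is a saddle point. If $E\ge E_0$ on an open set of weights, then all Blum points in that set are local minima, which proves openness.

To see that $E_0$ is not the least error, take the simple point with $v=0$. Change the incoming weights and bias of the first hidden unit so that its output $g$ is close to the indicator of a pattern where $t\neq\bar t$. The error is still $E_0$, and its derivative with respect to the outgoing weight $v_1$ is $-\sigma'(A_0)\phi'(0)\,\mathbb E(t-\bar t)g\neq0$. ∎

## The proof that all points are saddle points in wide networks

By Lemma 1, it suffices for Theorem 1 to show that almost every Blum point is a saddle point. We treat the two bounds separately. In both cases we first move to a nearby point with the same error, and descend from there. Escaping through a level set is a familiar device (see [9]); the work lies in finding the nearby point.

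### Networks with $h\ge1+h_2\binom d2$

Let $b_j$ be the bias of unit $j$ of the first layer, and let $V_j\in\mathbb R^{h_2}$ be its outgoing weights. Select a unit $j_0$ and disjoint groups $G_1,\dots,G_{d-1}$ of other units, with $|G_i|=ih_2$. Put $s_i=x_1+\dots+x_i$, with $s_0=0$, and let $X_i$ be the set of the $i+1$ values of $s_i$. A unit $j\in G_i$ will be given the output

$$o_j=\sigma(b_j+\gamma_js_{i-1}+\beta_jx_i).$$

The task of group $G_i$ is to remove the dependence on $x_i$.

Let $M_i(\gamma)$ be the square matrix of size $ih_2$ with columns

$$\big(V_j\,\sigma'(b_j+\gamma_js)\big)_{s\in X_{i-1}},\qquad j\in G_i.$$

Vectors of this form span the whole space. Indeed, suppose that $\sum_s(y_s\cdot V)\sigma'(b+\gamma s)=0$ for all $V$ and all real $\gamma$. Differentiating at $\gamma=0$ gives $\sum_ss^ky_s=0$ for $0\le k<i$, so all $y_s$ vanish. Hence $\det M_i$ is a nonzero analytic function of $(q,\gamma)$.

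It follows that almost every $q$ has the following properties:

- each $M_i(\gamma)$ is invertible for some arbitrarily small $\gamma$;
- $g:=\partial N/\partial a_{j_0}(0)\ne0$;
- $\sigma^{(d)}(b_{j_0})\ne0$.

Fix such a $q$.

*Claim.* For $0\le i\le d-1$ and $\rho>0$ there is a $\delta>0$ with the following property. For every $\Psi:X_i\to\mathbb R^{h_2}$ with $\max|\Psi|<\delta$, one can choose $|\gamma_j|,|\beta_j|<\rho$ such that

$$\Psi(s_i)+\sum_{j\in G_1\cup\dots\cup G_i}V_j\big(o_j-\sigma(b_j)\big)$$

is independent of $x$ and has norm less than $\rho$.

For $i=0$ take $\delta=\rho$. For $i\ge1$, let $\delta'$ be the number given by the claim for $i-1$. Choose the $\gamma_j$, $j\in G_i$, with $|\gamma_j|<\rho$, so that $M_i(\gamma)$ is invertible and the contribution of $G_i$ at $\beta=0$ has norm less than $\delta'/2$ on every pattern. Consider the equations

$$\sum_{j\in G_i}V_j\big(\sigma(b_j+\gamma_js+\beta_j)-\sigma(b_j+\gamma_js-\beta_j)\big)=\Psi(s-1)-\Psi(s+1),\qquad s\in X_{i-1}.$$

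At $\beta=0$ the left side vanishes and has derivative $2M_i(\gamma)$. By the inverse function theorem, for small $\Psi$ there is a solution $\beta$, and it tends to zero with $\Psi$. For this solution, the sum of $\Psi(s_i)$ and the contribution of $G_i$ is a function $\Psi'(s_{i-1})$. If $\delta$ is small enough, then $|\beta_j|<\rho$ and $\max|\Psi'|<\delta'$. The claim for $i-1$, applied to $\Psi'$, completes the induction.

Now give unit $j_0$ the net input $b_{j_0}+\varepsilon s_{d-1}$ with small $\varepsilon>0$. Apply the claim with $i=d-1$ to

$$\Psi(s)=V_{j_0}\big(\sigma(b_{j_0}+\varepsilon s)-\sigma(b_{j_0})\big),$$

and subtract the resulting constant vector from the biases of the second layer. This gives points arbitrarily near the Blum point at which every unit beyond the first layer has its original net input on every pattern. Their error is $E_0$.

At such a point, by (2) and (4), the derivative of $E$ with respect to the weight from input $d$ to unit $j_0$ is

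$$-\frac{\kappa g}{\sigma'(b_{j_0})}\,\mathbb E\,x^{[d-1]}\sigma'(b_{j_0}+\varepsilon s_{d-1})=-\frac{\kappa g}{\sigma'(b_{j_0})}\,\varepsilon^{d-1}\big(\sigma^{(d)}(b_{j_0})+o(1)\big)\ne0 .$$

So errors below $E_0$ occur arbitrarily near the Blum point.

### Networks with $h\ge1+2^{d-3}$

Here the second layer may be too wide for us to keep its net inputs constant, so we keep only the output constant. Put $m=\max\{d-3,0\}$ and $e=d-m\in\{2,3\}$. Since $h$ is an integer, $h\ge2^m+1$. We look for $U=(u_1,\dots,u_{m+1})$ such that:

1. $N[u_S]=0$ for every nonempty $S\subseteq[m+1]$;
2. for each $i\le m+1$, the $2^{i-1}$ linear forms $N[u_T,\,\cdot\,]$, $T\subseteq[i-1]$, are independent;
3. $N[u_{[m]},u_{m+1},\dots,u_{m+1}]\ne0$, where $u_{m+1}$ occurs $e$ times.

*Such vectors exist at one Blum point.* We use a simple point. Assign one unit, with $v_j=1$, to each $y\in\{-1,1\}^m$ other than $(1,\dots,1)$. Assign two units to $(1,\dots,1)$, with $v_j=\frac13$ and $v_j=\frac23$. For $i\le m$, let $u_i$ have entry $y_i$ at each unit assigned to $y$. Let $u_{m+1}$ have entries $2$ and $-1$, respectively, at the two special units. All other entries are zero.

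By (6), $I[u_S]=0$ for all nonempty $S\subseteq[m+1]$, and (5) gives condition 1. It also gives $N[u_T,\cdot\,]=\phi'(0)I[u_T,\cdot\,]$ for $T\subseteq[m]$. These forms are independent because the functions $y\mapsto y^T$ are, so condition 2 holds.

Apply (5) to the derivative in condition 3. Since $e\le3$, each partition with more than one block has a block containing at most one copy of $u_{m+1}$, and so contributes zero. What remains is

$$\phi'(0)\sigma_d\,\frac{2^e+2(-1)^e}{3}=2\phi'(0)\sigma_d\ne0.$$

*They exist at almost every Blum point.* The equations of condition 1 with $\max S=i$ form a linear system for $u_i$, whose rows are the forms in condition 2. For each $i$, select a maximal minor that is nonzero in the example above. Keep the entries of $u_i$ outside this minor at their values in the example. Solve for the other entries by Cramer's rule, successively for $i=1,\dots,m+1$.

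The selected minors and the derivative in condition 3 thereby become rational functions of $\mathcal J$, defined and nonzero in the example. So conditions 1–3 can be satisfied outside the zero set of a polynomial in $\mathcal J$ that does not vanish in the example. This covers almost every $q$.

*They give a descent.* Fix such a $q$, and put $a(x)=\varepsilon\sum_{i\le m}x_iu_i$. Consider the following equations for $U$:

$$\varepsilon^{-|T|}\,\mathbb E\,x^TN(a(x))=0\qquad(\emptyset\ne T\subseteq[m]),$$

$$\varepsilon^{-|T|}\,\mathbb E\,x^TDN(a(x))[u_{m+1}]=0\qquad(T\subseteq[m]).$$

By (4) they extend smoothly to $\varepsilon=0$, where they become condition 1. There the derivative with respect to $U$ is block triangular, and it is surjective by condition 2. The implicit function theorem gives solutions $U(\varepsilon)\to U$ for small $\varepsilon>0$.

For these solutions, $N(a(x))$ is independent of $x$, and $DN(a(x))[u_{m+1}]=0$ for every $x$. By (4) and condition 3, for small $\varepsilon>0$ we also have

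$$\mu:=\mathbb E\,x^{[m]}D^eN(a(x))[u_{m+1},\dots,u_{m+1}]\ne0 .$$

Set $w_i=\varepsilon u_i$ for $i\le m$, and adjust $c$ so that $A=A_0$. These changes tend to zero with $\varepsilon$. Now fix $\varepsilon$ and set $w_{m+1}=\dots=w_d=\eta u_{m+1}$. As $\eta\to0$,

$$A-A_0=O(\eta^2),\qquad\hat A([d])=\eta^e(\mu+o(1)).$$

The second formula follows from (4), applied with $x_1,\dots,x_m$ held fixed. Since $e<4$, (3) gives an error below $E_0$ for small $\eta\neq0$. This proves Theorem 1. ∎

## The proof that narrower networks have local minima

We first show that a descent forces cancellations. The columns of $W$ may tend to zero at different rates, so each is given its own scale.

**Lemma 2.** *Suppose that the Blum point $q$ is a saddle point. Then there are unit vectors $u_1,\dots,u_d\in\mathbb R^h$ and a sequence of vectors $\lambda$, with $1>\lambda_1\ge\dots\ge\lambda_d>0$ and $\lambda_1\to0$, such that for nonempty $S\subseteq[d]$*

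$$\lambda^{[d]\setminus S}/\lambda^S\to0\quad\Longrightarrow\quad N_q[u_S]=0 .$$

*Proof.* Take a sequence of weights with $E<E_0$ converging to the Blum point. Write each $w_i$ as $\lambda_i\ge0$ times a unit vector. After passing to a subsequence and renumbering the inputs, we have $1>\lambda_1\ge\dots\ge\lambda_n$, and the unit vectors converge to limits $u_i$. By (1) and (4),

$$\|z-\bar t\|^2<2\sum_{|S|\ge d}|\hat t(S)\hat z(S)|\le C\lambda^{[d]}.$$

In particular $\lambda_d>0$. Since $\sigma^{-1}$ is Lipschitz near $\bar t$, we get $\hat A(S)^2\le C'\lambda^{[d]}$ for nonempty $S$. For $S\subseteq[d]$, divide by $(\lambda^S)^2$ and use (4):

$$\big(N_q[u_S]+o(1)\big)^2\le C'\lambda^{[d]\setminus S}/\lambda^S .\qquad∎$$

By Lemma 1, it suffices for Theorem 2 to find one local minimum in each case. In the next two subsections $m=d-2\ge3$.

### Networks with $h\le d-2$

Call a Blum point *definite* if $DN(0)\ne0$ and $D^2N(0)$ is positive definite on the kernel of $DN(0)$. By (5), this holds if $N=\phi\circ I+\text{const}$, where $\phi'(0)>0$ and $I$ has a nonzero gradient and a positive definite Hessian at the origin. The simple point with all $v_j=1$ is therefore definite. Giving all units curvature of one sign is also the idea behind the local minima in [3, 6]. Here we use it to force linear independence.

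Suppose that a definite point is a saddle point, and apply Lemma 2. Let $S\subseteq[m]$ have one or two elements. Then $\lambda^S\ge\lambda_m^2$. The complement of $S$ in $[d]$ contains $d-1$, $d$ and at least one more index, so $\lambda^{[d]\setminus S}\le\lambda_m^2\lambda_1$. Hence $N[u_S]=0$.

Thus $u_1,\dots,u_m$ lie in the kernel of $DN(0)$ and are pairwise orthogonal for a positive definite form on that kernel. We conclude that

$$u_1,\dots,u_m\text{ are linearly independent, and }m\le h-1.\tag{7}$$

This is impossible if $h\le d-2$, which proves Theorem 2(a).

### Networks with a wide second hidden layer

Assume the inequality of Theorem 2(b), and put $r=m(h-1)+1$. Then $r\le h_2$ and $r\le2^{m-1}-1$. The case $h=1$ is covered by (a). So we may assume $h\ge2$; then $h_2>1$, and there is a second hidden layer.

For $V\in\mathbb R^h$ put

$$\psi_V(a)=\sigma\Big(b+\sum_jV_j\big(\sigma(b+a_j)-\sigma(b)\big)\Big)-\sigma(b).$$

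Using $r$ units of the second layer, and a single path from the third layer to the output, we obtain Blum points with

$$N=\phi\circ I+\text{const},\qquad I=\sum_{k=1}^rv_k\psi_{V^{(k)}},\qquad\phi'(0)>0 .$$

Let all $r(h+1)$ parameters $v_k$ and $V^{(k)}_j$ be positive. At the origin $I$ has gradient $\sigma_1^2\sum_kv_kV^{(k)}\neq0$ and Hessian

$$\sum_kv_k\Big(\sigma_1^2\sigma_2\,V^{(k)}V^{(k)\top}+\sigma_1\sigma_2\operatorname{diag}V^{(k)}\Big),$$

which is positive definite. So these points are definite.

Suppose that one of them is a saddle point. Apply Lemma 2, and pass to a subsequence on which the family

$$\mathcal F=\{S\subseteq[m]:S\ne\emptyset,\ \lambda^S\ge\lambda^{[m]\setminus S}\}$$

is constant. It contains a member of each complementary pair other than $\{\emptyset,[m]\}$, so $|\mathcal F|\ge2^{m-1}-1\ge r$. It is closed under taking nonempty subsets. For $S\in\mathcal F$ we have $\lambda^{[d]\setminus S}/\lambda^S\le\lambda_{d-1}\lambda_d\to0$, and hence $N[u_S]=0$. Induction on $|S|$ in (5) gives $I[u_S]=0$ for all $S\in\mathcal F$. With $U=(u_1,\dots,u_m)$, this says

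$$\sum_{k=1}^rv_kR_U(V^{(k)})=0,\qquad R_U(V):=\big(\psi_V[u_S]\big)_{S\in\mathcal F}.\tag{8}$$

By (7), $U$ consists of independent unit vectors. We show that for some positive parameters no such $U$ and $\mathcal F$ satisfy (8).

By (5), $\psi_V[u_S]$ is a polynomial in $U$ and $V$. Its part of highest degree in $V$ is

$$\sigma_{|S|}\,\sigma_1^{|S|}\prod_{i\in S}(V\cdot u_i).$$

For fixed independent $u_i$, these are nonzero multiples of distinct monomials in independent linear forms. So the components of $R_U$ are linearly independent polynomials in $V$. Consequently the inverse image under $R_U$ of a proper subspace of $\mathbb R^{\mathcal F}$ has dimension at most $h-1$.

We use three standard facts on semialgebraic sets [5, Chapter 4]. The dimension of a finite union is the largest dimension of its members. A projection does not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fibre.

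Fix $\mathcal F$ and $U$. Divide the solutions $(V^{(1)},\dots,V^{(r)},v)$ of (8) into finitely many classes, according to a set $B\subseteq[r]$ for which the $R_U(V^{(k)})$, $k\in B$, form a basis of the span of all $r$ vectors. Put $p=|B|$. In one class:

- the $V^{(k)}$ with $k\in B$ contribute dimension at most $ph$;
- if $p<r$, the span is a proper subspace, so each other $V^{(k)}$ contributes at most $h-1$;
- given all $V^{(k)}$, the vector $v$ lies in a space of dimension $r-p$.

The total is at most $rh$. Letting $U$ vary adds at most $m(h-1)=r-1$, and there are finitely many families $\mathcal F$. So the parameters that give saddle points lie in a set of dimension at most $r(h+1)-1$. Such a set cannot contain all positive parameters. This proves Theorem 2(b). ∎

## When are almost all points local minima?

### Networks with $2h<d$

Apply Lemma 2 at a saddle point. For $S\subseteq[h]$ we have

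$$\lambda^{[d]\setminus S}\le\lambda_{h+1}\cdots\lambda_{2h}\,\lambda_d\le\lambda^{[h]}\lambda_d\le\lambda^S\lambda_d .$$

So the system

$$N[u_S]=0\qquad(\emptyset\ne S\subseteq[h])\tag{9}$$

has a solution in which all of $u_1,\dots,u_h$ are nonzero.

At the simple point with all $v_j=1$ there is no such solution, even in $\mathbb C^h$. We show this by an invariant subspace argument of the kind used for Hadamard extensions by Gordon and Schulman [8]. Suppose that there is a solution. Let $u^S$ be the coordinatewise product of the $u_i$, $i\in S$, with $u^\emptyset=(1,\dots,1)$. By (5), (6) and induction, the coordinates of $u^S$ sum to zero for each nonempty $S\subseteq[h]$.

Let $L_i\subseteq\mathbb C^h$ be the span of the $u^S$ with $S\subseteq[i]$. Since $L_0\subseteq\dots\subseteq L_h$ and $\dim L_0=1$, we have $L_i=L_{i-1}$ for some $i$. Then $L_{i-1}$ is invariant under multiplication by $u_i$, so it contains $p(u_i)$ for every polynomial $p$. Hence the coordinates of $u_i\,p(u_i)$ sum to zero. Choose $p$ with $yp(y)=1$ at every nonzero coordinate $y$ of $u_i$. The sum is then the number of nonzero coordinates of $u_i$, a contradiction.

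The equations (9) are linear in $\mathcal J$ and homogeneous in each $u_i$. They define a Zariski closed subset of the product of the complex affine space of lists $\mathcal J$ with $(\mathbb P^{h-1})^h$. Projection along a projective variety takes closed sets to closed sets [11, Chapter I, §5]. So some polynomial in $\mathcal J$ vanishes whenever (9) has a solution in nonzero vectors, and does not vanish at our simple point. It is nonzero for almost every $q$, and all those Blum points are local minima.

### Networks with $2h\ge d$

Put $r=\lceil d/2\rceil\le h$, and write $P_k(u)=N[u,\dots,u]$ with $k$ arguments. Suppose that some $u$ satisfies

$$P_k(u)=0\quad(1\le k<r),\qquad|P_d(u)|>Kd^{2r}P_r(u)^2.\tag{10}$$

Set $w_1=\dots=w_d=\varepsilon u$, with $\varepsilon>0$. Taylor's theorem and (4) give

$$\|A-A_0\|^2\le\varepsilon^{2r}\big(d^{2r}P_r(u)^2+o(1)\big),\qquad\hat A([d])=\varepsilon^d\big(P_d(u)+o(1)\big).$$

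Since $2r\ge d$, (3) shows that the Blum point is a saddle point.

Take $u=(1,2,\dots,r,0,\dots,0)$ and the simple point with

$$v_j=\frac{\tau}{j\prod_{l\le r,\ l\ne j}(j-l)}\quad(j\le r),\qquad v_j=0\quad(j>r).$$

By (6), the $k$-th derivative of $I$ in the direction $u$ is $\tau\sigma_k$ times the divided difference of $y^{k-1}$ at the nodes $1,\dots,r$. This divided difference is zero for $k<r$ and positive for $k\ge r$. By (5),

$$P_k(u)=0\quad(k<r),\qquad P_r(u)=O(\tau),\qquad P_d(u)=C\tau+O(\tau^2)$$

with $C>0$. So (10) holds for small $\tau>0$.

For $k<r$ and $j\le r$ we have $\partial P_k/\partial u_j=k\phi'(0)\sigma_kv_j\,j^{k-1}$. Up to nonzero row and column factors this is a Vandermonde matrix, of rank $r-1$. By the implicit function theorem, (10) is solvable for all nearby $q$. This proves Theorem 3. ∎

## The symmetric network

For parity we have $d=n$ and $t=\bar t+\delta x^{[n]}$, with $0<|\delta|\le\min\{\bar t,1-\bar t\}$. The points of Blum's line are Blum points, so they are stationary, and changing $c$ increases the error. Put $\lambda=(\alpha^2+\beta^2)^{1/2}$. For $|S|=k\ge1$, (4) gives

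$$\hat A(S)=v\big(\sigma^{(k)}(\theta)\,p_k+O(\lambda^{k+2})\big),\qquad p_k=k\alpha\beta^{k-1}+(n-k)\beta^k.\tag{11}$$

There is no term of order $k+1$, because the $\xi_i$ in (4) have mean zero. If $p_1=0$, that is, if $\alpha=-(n-1)\beta$, then

$$p_k=-n(k-1)\beta^k.\tag{12}$$

The derivatives of $\sigma$ at 0 of orders 2, 4 and 6 vanish, while those of orders 1, 3 and 5 equal $\frac14$, $-\frac18$ and $\frac14$.

### Points with $v=0$

Changing $\theta$, $\alpha$ and $\beta$ does not affect the error. Choose a small $\theta$ with $\sigma^{(n)}(\theta)\ne0$, and then a sufficiently small $\alpha=\beta\ne0$. By (2) and (11),

$$\frac{\partial E}{\partial v}=-\kappa n\beta^n\big(\sigma^{(n)}(\theta)+O(\beta^2)\big)\ne0 .$$

So the point is a saddle point, for every $n\ge2$.

### Points with $v\ne0$

First let $n\le5$. Follow the curve $\theta=\beta$, $\alpha=-(n-1)\beta$, with $c$ chosen so that $\mathbb EA=A_0$. By (11) and (12), $\hat A(S)=O(\beta^3)$ for every nonempty $S$. Moreover $\hat A([n])=C\beta^p(1+o(1))$ with $C\ne0$, where $p=3$ for $n=2,3$ and $p=5$ for $n=4,5$. Now (2) gives

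$$E-E_0=-\kappa C\beta^p(1+o(1))+O(\beta^6).$$

This changes sign with $\beta$, so the point is a saddle point.

Now let $n\ge6$, and let all five weights tend to the given point. By (12), $p_1$ and $p_3$ have no common zero on the unit circle. By (11), the quantity

$$\lambda^{-1}|\hat A(\{1\})|+\lambda^{-3}|\hat A([3])|$$

therefore stays bounded away from zero for $\lambda>0$. Hence $\|A-A_0\|\ge C_1\lambda^3$ with $C_1>0$.

On the other hand, (11) gives $\hat A([n])=o(\lambda^6)$; for $n=6$ this uses $\sigma^{(6)}(0)=0$. Also $\hat A([n])=0$ if $\lambda=0$. Thus $\hat A([n])=o(\|A-A_0\|^2)$.

For each pattern, the second derivative of $\frac12(\sigma(A)-t)^2$ at $A=A_0$ is at least

$$\bar t(1-\bar t)\big(\bar t(1-\bar t)-|\delta|\,|1-2\bar t|\big).$$

This is positive, since $|1-2\bar t|<\max\{\bar t,1-\bar t\}$. So there is a $C_2>0$ such that, near the point,

$$E-E_0\ge C_2\|A-A_0\|^2-|\kappa\hat A([n])|\ge0 .$$

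The point is a local minimum, which proves Theorem 4. ∎

## Conclusion

For a target of order $d\ge2$ on all binary patterns, all Blum points of a layered sigmoid network are saddle points of the quadratic error if $h\ge1+\min\{h_2\binom d2,2^{d-3}\}$. For $d\ge5$, Theorem 2 shows that this width exceeds the least sufficient one by a factor of at most $d^3/2$. The factor is at most $d-2$ if there is one hidden layer, or if $h_2\ge2^{d-3}$. The exact width between these bounds is not determined here.

Two thresholds are exact. Almost all Blum points are local minima precisely when $2h<d$. In the symmetric network for $n$-bit parity, $n\ge2$, all points of Blum's line are saddle points precisely when $n\le5$.
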